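# A short proof of the kurtosis rule for Fisher's randomization test

Claude

*Autonomous unpublished manuscript*

Diaconis and Holmes, with DiCiccio, showed that the normal approximation to Fisher's paired randomization test is at least as accurate as the $t$-approximation, to second order, exactly when the kurtosis of the differences is at most $3/2$. We give a short, self-contained proof under the moment and spacing conditions of Albers, Bickel and van Zwet on which the result rests. A single expansion is derived and used twice: for the data, and then for a normal sample. Under the same conditions the remainder improves from $O(n^{-5/4})$ to $O(n^{-3/2})$, which is the best possible order.

*Keywords:* Edgeworth expansion, kurtosis, randomization test, Student's $t$

## 1. Introduction

This paper gives a simple proof of a rule for choosing between two approximations to Fisher's (1935) randomization test. The test compares the sum of $n$ paired differences with the $2^n$ sums obtained by changing signs. Its significance level can be approximated from the normal curve or from Student's $t$. Diaconis and Holmes (1994, Section 2.2), in work with DiCiccio, compared the errors of order $1/n$ for differences that satisfy moment bounds and are not too clustered. The normal curve does at least as well if and only if the kurtosis $\kappa$ of the differences, taken about zero, is at most $3/2$.

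Darwin's *Zea* data, with $n=15$ and $\kappa=1.93$, illustrate the choice. Diaconis and Holmes report a two-sided level of $0.0518$ by enumeration, against $0.0538$ from the normal curve and $0.0497$ from $t$.

The original proof quotes an Edgeworth expansion from Albers *et al.* (1976) and converts it into an expansion for the studentized statistic. It then brings in a third expansion for the $t$-distribution, and finally expands the studentizing map to put the errors on one scale. Here the first expansion is proved directly, and the other three calculations are replaced by an average.

The idea is as follows. The error of the normal approximation is proportional to $\kappa$. The $t$-approximation is exactly the mean of the randomization distributions of normal samples, whose kurtosis averages about $3$. Its error is therefore proportional to $\kappa-3$, and the two errors balance halfway between $0$ and $3$. The only quoted tools are Esseen's smoothing inequality and standard facts about normal samples.

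Section 2 states and proves the theorem and discusses earlier work. Section 3 gives two examples, one of which shows that the remainder is sharp.

## 2. The normal and $t$-approximations

### 2.1. *The comparison*

Let $(x_1,y_1),\dots,(x_n,y_n)$ be pairs of real numbers, $n\ge2$, whose differences are not all zero. Put
$$
d_i=|x_i-y_i|,\qquad \sigma^2=\sum d_i^2,\qquad \beta=\sum d_i^4/\sigma^4,\qquad \kappa=n\beta .
$$
Note that $\beta\le1$. With independent fair signs $\epsilon_i=\pm1$, the randomization distribution is
$$
F_d(z)=P\{W\le z\},\qquad W=(\epsilon_1d_1+\cdots+\epsilon_nd_n)/\sigma .
$$
If $M_n$ sign patterns give a sum larger than the observed one, then $M_n/2^n=1-F_d(z_0)$, where $z_0=\sum(x_i-y_i)/\sigma$.

The normal approximation to $F_d$ is the standard normal distribution function $\Phi$, with density $\phi$. Student's statistic for the numbers $\epsilon_id_i$ is the increasing function $\tau(W)$ of $W$, where
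$$
\tau(z)=z\sqrt{(n-1)/(n-z^2)}\qquad(|z|<\sqrt n).
$$
Set $\tau=+\infty$ for $z\ge\sqrt n$ and $\tau=-\infty$ for $z\le-\sqrt n$. The $t$-approximation to $F_d$ is
$$
G(z)=P\{t_{n-1}\le\tau(z)\}.
$$

Let $\gamma(\zeta)$ be the Lebesgue measure of $\bigcup_i(d_i-\zeta,d_i+\zeta)$. For fixed positive $c,C,\delta$, the conditions are
$$
\sum d_i^2\ge cn,\qquad \sum d_i^4\le Cn, \tag{2.1}
$$
$$
\gamma(\zeta)\ge\delta n\zeta\quad\text{for some }\zeta\ge n^{-3/2}\log n. \tag{2.2}
$$
They imply $\beta\le C/(c^2n)$. Throughout, constants in $O(\cdot)$ and the meaning of "large $n$" depend only on $c,C,\delta$.

**Theorem** Assume (2.1) and (2.2), and let $h(z)=(z^3-3z)\phi(z)$. Then, uniformly in $z$,
$$
F_d(z)-\Phi(z)=\frac{\kappa}{12n}\,h(z)+O(n^{-3/2}), \tag{2.3}
$$
$$
F_d(z)-G(z)=\frac{\kappa-3}{12n}\,h(z)+O(n^{-3/2}). \tag{2.4}
$$
Hence, to second order, the normal approximation is at least as accurate as the $t$-approximation if and only if $\kappa\le3/2$. That is, at each $z\ne0,\pm\sqrt3$, the leading term of (2.3) is smaller in absolute value than that of (2.4) if $\kappa<3/2$, equal if $\kappa=3/2$, and larger if $\kappa>3/2$. At the three excluded points both terms vanish.

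We prove (2.3) in Section 2.2 and deduce the rest from it in Section 2.3.

### 2.2. *The normal approximation*

The characteristic function of $W$ is $\psi(t)=\prod\cos(d_it/\sigma)$. We first show that it is negligible over a long range.

**Lemma** Assume (2.1) and (2.2). There is $b=b(c,C,\delta)>0$ such that, for large $n$,
$$
|\psi(t)|\le n^{-2}\qquad\text{whenever}\qquad \sqrt{6\log n}\le t\le bn^{3/2}.
$$

**Proof** Suppose that $t\ge\sqrt{6\log n}$ and $|\psi(t)|>n^{-2}$. We show that $t$ is at least a constant multiple of $n^{3/2}$.

Put $s=t/\sigma$. The inequalities $\sin^2x\ge x^2-x^4/3$ and $\cos^2x\le e^{-\sin^2x}$ hold for all real $x$, and give
$$
t^2-\tfrac13\beta t^4\le\sum\sin^2(sd_i)<4\log n\le\tfrac23t^2. \tag{2.5}
$$
Thus $1<\beta t^2=s^2\sum d_i^4/\sigma^2\le s^2C/c$, so $s$ is bounded away from zero.

By (2.1) and (2.5), the $n$ non-negative numbers
$$
d_i^4+\frac{n}{\log n}\sin^2(sd_i)
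$$
have sum at most $(C+4)n$. So at most $\delta n/4$ of them exceed $K=4(C+4)/\delta$. For each remaining index,
$$
d_i\le K^{1/4},\qquad |\sin(sd_i)|\le\eta:=\sqrt{K(\log n)/n}.
$$
Such a $d_i$ is within $\pi\eta/(2s)$ of the nearest multiple of $\pi/s$, and at most $2+sK^{1/4}/\pi=O(s)$ multiples can occur. Covering the $\zeta$-neighbourhoods of the two kinds of points separately gives
$$
\delta n\zeta\le\gamma(\zeta)\le\frac{\delta n}{4}\cdot2\zeta+O(s)\Big(\frac{\pi\eta}{s}+2\zeta\Big).
$$
Divide by $n\zeta$, which is at least $n^{-1/2}\log n$, to get
$$
\delta/2\le O\big((\log n)^{-1/2}\big)+O(s/n).
$$
For large $n$ this forces $s\ge b_1n$ with $b_1=b_1(c,C,\delta)>0$. Then $t=s\sigma\ge b_1\sqrt c\,n^{3/2}$, and any positive $b<b_1\sqrt c$ will do. ∎

We use Esseen's inequality in the following form (Feller, 1971, Section XVI.3, Lemma 2). Let $F$ be a distribution function with mean zero and characteristic function $\psi$. Let $H$ have limits $0$ and $1$ at $-\infty$ and $+\infty$, and an integrable derivative with $|H'|\le m$. Suppose that $\chi(t)=\int e^{itz}H'(z)\,dz$ is continuously differentiable with $\chi'(0)=0$. Then, for every $T>0$,
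$$
\sup_z|F(z)-H(z)|\le\frac1\pi\int_{-T}^{T}\left|\frac{\psi(t)-\chi(t)}{t}\right|dt+\frac{24m}{\pi T}. \tag{2.6}
$$

**Proof of (2.3)** Take $F=F_d$, $H=\Phi+\beta h/12$ and $T=bn^{3/2}$. Since $\beta\le1$, both $H$ and $H'$ are bounded by absolute constants. We may therefore assume that $n$ is large, and the last term of (2.6) is $O(n^{-3/2})$. Since $h=-\phi'''$,
$$
\chi(t)=e^{-t^2/2}(1-\beta t^4/12).
$$
Both $\psi$ and $\chi$ are even, so we consider $t\ge0$.

For $t\le\sqrt{6\log n}$ we have $v:=\beta t^4\le1$. The numbers $w_i=d_it/\sigma$ satisfy $\sum w_i^2=t^2$ and $\sum w_i^4=v$. Hence $w_i\le v^{1/4}\le1$ and $\sum w_i^6\le v^{3/2}$. On $[0,1]$ we have $\log\cos w=-w^2/2-w^4/12+O(w^6)$, so
$$
\psi(t)=e^{-t^2/2}\exp\{-v/12+O(v^{3/2})\}=\chi(t)+O\big(\beta^{3/2}t^6e^{-t^2/2}\big).
$$
This range contributes $O(\beta^{3/2})=O(n^{-3/2})$ to the integral.

For $\sqrt{6\log n}\le t\le T$, the lemma gives $|\psi(t)|\le n^{-2}$, while $\chi(t)=O(e^{-t^2/3})=O(n^{-2})$. This range contributes $O(n^{-2}\log n)$. ∎

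### 2.3. *The $t$-approximation*

To finish, we apply (2.3) to an artificial data set and take expectations.

**Proof of (2.4)** Let $X_1,\dots,X_n$ be independent standard normal variables. Until the last step, take $d_i=|X_i|$, so that $\sigma$, $\beta$ and $F_d$ are random. The signs of the $X_i$ are independent fair signs, independent of $d$. Student's statistic for the $X_i$ has exactly the $t_{n-1}$ distribution. Conditioning on $d$ gives
$$
G(z)=P\Big\{\sum X_i/\sigma\le z\Big\}=E\,F_d(z). \tag{2.7}
$$
The length and direction of a standard normal vector are independent, so $\sigma$ and $\beta$ are independent. Thus $3n=E(\beta\sigma^4)=n(n+2)E\beta$, that is,
$$
E\beta=3/(n+2). \tag{2.8}
$$

Next, outside an event of probability $O(n^{-2})$, conditions (2.1) and (2.2) hold with $c=1/2$, $C=4$, $\delta=1$ and $\zeta=n^{-3/2}\log n$.

For (2.1), the sums $\sum(X_i^2-1)$ and $\sum(X_i^4-3)$ have fourth moments $O(n^2)$. By Markov's inequality, each exceeds $n/2$ in absolute value with probability $O(n^{-2})$.

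For (2.2), call $i$ *crowded* if $d_i$ is within $2\zeta$ of one of $d_1,\dots,d_{i-1}$. The density of $d_i$ is less than $1$, so given the earlier values this has probability at most $4n\zeta$, which tends to zero. For large $n$, a union bound over sets of indices shows that $n/2$ or more are crowded with probability at most $2^n(4n\zeta)^{n/2}=O(n^{-2})$. Otherwise more than $n/2$ indices are uncrowded. Their $\zeta$-neighbourhoods are disjoint, so $\gamma(\zeta)\ge n\zeta$.

By (2.3), then, $F_d-\Phi-\beta h/12$ is uniformly $O(n^{-3/2})$ outside the exceptional event. On that event it is bounded, because $\beta\le1$. Taking expectations and using (2.7) and (2.8),
$$
G(z)-\Phi(z)=\frac{3}{12n}\,h(z)+O(n^{-3/2}), \tag{2.9}
$$
with an absolute constant in the remainder. This statement involves no data. Subtracting it from (2.3) for the original data gives (2.4). ∎

Since $\kappa-|\kappa-3|$ has the sign of $\kappa-3/2$, the theorem is proved.

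**Remarks** 1. For the actual errors, the theorem gives
$$
|F_d(z)-G(z)|-|F_d(z)-\Phi(z)|=\frac{\max(3-2\kappa,\,-3)}{12n}\,|h(z)|+O(n^{-3/2}).
$$
So the rule ranks these errors correctly once $|\kappa-3/2|\,|h(z)|$ exceeds a constant multiple of $n^{-1/2}$. Taking suprema in (2.3) and (2.4) gives the same rule for the maximum errors.

2. The functions $\Phi$, $G$ and $h$ are continuous, so the theorem also holds with $F_d(z-)$ in place of $F_d(z)$. Sign patterns that tie with the observed sum may be counted either way. Two-sided levels follow by symmetry.

3. Diaconis and Holmes give their conditions in a remark after the proof, taking them from Theorem 2.1 of Albers *et al.* (1976). In the text of that remark available to us, all four inequalities read $\le$. This cannot be intended. It would admit $d_i\equiv1$, for which $F_d$ has jumps of order $n^{-1/2}$ and no continuous expansion to order $1/n$ exists. In (2.1) and (2.2), three of the signs have been restored to $\ge$.

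### 2.4. *Earlier work*

The rule and the leading terms in (2.3) and (2.4) are due to Diaconis, Holmes and DiCiccio. Albers *et al.* (1976) obtained (2.3), with remainder $O(n^{-5/4})$, as a case of a theorem allowing biased signs. The method of Section 2.2, Esseen's inequality together with a count of the points near a lattice, is in substance theirs. We have shortened it for fair signs. Klartag and Sodin (2011) use related lattice estimates for weighted sums. Bobkov (2020) obtains Edgeworth approximations with error of order $n^{-3/2}$ for weights drawn at random from the sphere.

The mixture representation (2.7) is classical; see Efron (1969). Bobkov *et al.* (2018) study such averages under the name of typical distributions, and treat $G$ through its density. Diaconis and Holmes themselves note that putting $\kappa=3$ in their studentized expansion reproduces the expansion of the $t$-distribution. Section 2.3 turns that observation into the proof, so that neither of those expansions is needed.

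## 3. Examples

### 3.1. *Signed ranks*

Wilcoxon's signed rank test corresponds to $d_i=i/n$. For large $n$ the conditions hold with $c=1/3$, $C=1$, $\delta=2$ and $\zeta=1/(2n)$. Here $\kappa\to9/5$, so the $t$-approximation, proposed for this test by Iman (1974), is the better one. The ratio of its maximum error to that of the normal approximation tends to $2/3$.

This example also shows that the remainders are sharp. The integer $\sum i\epsilon_i$ has mean zero and variance at most $n^3$. By Chebyshev's inequality it lies in $[-2n^{3/2},2n^{3/2}]$ with probability at least $3/4$. So $F_d$ has a jump of size at least $3/(16n^{3/2}+4)$, and no continuous function approximates it uniformly to $o(n^{-3/2})$.

### 3.2. *Darwin's data*

Under (2.1) and (2.2), eliminating $h$ between (2.3) and (2.4) gives
$$
F_d=\Big(1-\frac\kappa3\Big)\Phi+\frac\kappa3\,G+O(n^{-3/2}). \tag{3.1}
$$
For the *Zea* data, this combination of the two approximate levels is
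$$
0.0538+\frac{1.93}{3}\,(0.0497-0.0538)\approx0.0512,
$$
which is nearer to the reported $0.0518$ than either. This is only an illustration, since the constants above are not explicit and give no guarantee at $n=15$.

## 4. Conclusion

Under the moment and spacing conditions, (3.1) places the randomization distribution, up to $O(n^{-3/2})$, on the line through its two approximations. Kurtosis is the coordinate along that line. The normal curve sits at $0$, and Student's law, being the average over normal samples, sits at $3$. The threshold $3/2$ is their midpoint.
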